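# Estimating Sample Causal Effects: A Complete Graphical Criterion for Neyman's Identity

Claude

*Autonomous unpublished manuscript*

**Abstract**

An estimated causal effect can be read as a statement about a population or about the $N$ units that were observed. In randomized trials and under back-door adjustment, Neyman's variance identity guarantees that a confidence interval for the population effect is conservative for the sample effect. Estimators now exist for every effect that is identifiable in a causal graph, and we ask in which graphs this guarantee survives. We give a complete answer in terms of a structure called a *tether*, which can be detected in polynomial time. Without a tether, we construct a debiased, doubly robust estimator that satisfies Neyman's identity and remains valid when the potential outcomes are held fixed. With a tether, there is a strictly positive model in which the identity holds with the opposite sign for *every* estimator, and no estimator is consistent for all fixed potential outcomes. Tethers occur even under sequential back-door adjustment. In that case, the variance for a two-regime sample effect can exceed the reported variance by a factor of at most $4/3$, and this constant is sharp.

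## 1 Introduction

Causal conclusions are often meant to apply to the units in a study, such as the patients of a hospital or the schools of a district. If $\tau_i$ is the effect on unit $i$, the target is then the *sample effect* $\psi_N=\frac1N\sum_i\tau_i$. Standard errors, however, are usually computed for the *population effect* $\psi=\mathbb E[\tau]$. The justification goes back to Neyman (1923). To first order, the usual estimator $T_N$ in a randomized trial satisfies

$$\mathrm{Var}(T_N-\psi_N)=\mathrm{Var}(T_N-\psi)-\mathrm{Var}(\tau)/N. \tag{1}$$

An interval built for $\psi$ is therefore conservative for $\psi_N$.

This identity has been developed extensively for experiments (Robins 1988; Balzer, Petersen, and van der Laan 2016; Ding, Li, and Miratrix 2017; Chattopadhyay and Imbens 2024). It also holds under the *back-door* condition (Imbens 2004) and has a counterpart for regression (Abadie et al. 2020). Recent work on inference with fixed potential outcomes covers unknown propensity scores (Heng, Shen, and Guo 2026) and particular quasi-experimental designs (Rambachan and Roth 2026).

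A separate literature determines which population effects can be computed from a graph with hidden variables (Tian and Pearl 2003; Huang and Valtorta 2006; Shpitser and Pearl 2006). Jung, Tian, and Bareinboim (2021) wrote every such effect as an arithmetic combination of multi-outcome sequential back-door (mSBD) operators. They derived an *uncentered influence function* (UIF) and a double machine learning (DML) estimator, DML-ID. Further semiparametric theory appears in Bhattacharya, Nabi, and Shpitser (2022) and Nabi, Guo, and Liu (2026). These results concern $\psi$. To our knowledge, it has not been asked which graphs support Eq. (1), or whether a unit's UIF says anything about that unit's own effect.

Consider three graphs. The first two are the running examples of Jung, Tian, and Bareinboim (2021).

**Example 1.** The napkin graph has edges $W\to R\to X\to Y$, $W\leftrightarrow X$ and $W\leftrightarrow Y$. The effect of $X$ on $Y$ is a ratio of two adjustments.

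**Example 2.** The directed edges are $X_1\to Z,R,X_2$; $Z\to X_2$; and $R,X_2\to Y$. Each pair among $X_1,Z,Y$ is confounded. The effect of $(X_1,X_2)$ on $Y$ has a formula of front-door type.

**Example 3.** In a two-stage study, the variables $X_1,Z,X_2,Y$ each point to all later ones, and the only confounding is $Z\leftrightarrow X_2$. The effect of $(X_1,X_2)$ on $Y$ is given by sequential adjustment for $Z$.

The appearance of a formula is a poor guide here. We will see that Neyman's identity holds in Example 1. In Example 2, the coverage of the DML-ID interval for $\psi_N$ can be arbitrarily close to zero. In Example 3, a nominal 95% interval has worst-case coverage of about 91%. Our contributions are the following:

1. We give a complete, polynomial-time graphical criterion for Neyman's identity over all linear contrasts, including contrasts that depend on baseline covariates. The same criterion decides when a UIF is unbiased for each unit's own effect, and when consistent estimation with fixed potential outcomes is possible.
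2. Under the criterion, we construct a DML estimator with these properties. When the criterion fails, we give one model that defeats all estimators.
3. For two-regime contrasts under mSBD adjustment, we show that the worst-case variance inflation is exactly $4/3$.

All proofs are in Appendix A.

## 2 Preliminaries

**Notations.** Bold letters denote sets of variables, and $I_{\mathbf y}(\mathbf Y)$ is the indicator of $\mathbf Y=\mathbf y$. For a sequence, the superscripts $(k)$ and $\ge k$ select the terms with index at most $k$ and at least $k$. The sets $An(\mathbf C)$ and $De(\mathbf C)$ of ancestors and descendants include $\mathbf C$. The induced subgraph on $\mathbf C$ is $G(\mathbf C)$. A *C-component* is a connected component of the bidirected edges.

**Structural Causal Models.** Fix an acyclic directed mixed graph $G$ over $\mathbf V$. In a structural causal model (Pearl 2000), each variable is a function of its parents and of some mutually independent exogenous variables. It may ignore any of these arguments. Two variables may share an exogenous parent only if a bidirected edge joins them. By a *model* we mean such a system in which the observed variables have finite domains and $P(\mathbf v)>0$ for all $\mathbf v$. We write $\mathbf Y_{\mathbf x}$ for a unit's outcome under $do(\mathbf x)$, and $\Pr$ for the joint law of factual and counterfactual variables.

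**Causal Effect Identification.** For disjoint $\mathbf X,\mathbf Y$, put

$$\mathbf D=An(\mathbf Y)_{G(\mathbf V\setminus\mathbf X)},\qquad \mathbf F=\mathbf D\cap De(\mathbf X),\qquad \mathbf B=\mathbf D\setminus\mathbf F.$$

The *baseline* $\mathbf B$ holds the pre-treatment variables that reach $\mathbf Y$ without passing through $\mathbf X$. We assume $\mathbf F\neq\emptyset$, since otherwise the treatment does nothing. Three facts follow from the definitions:

- The parents of $\mathbf D$ lie in $\mathbf D\cup\mathbf X$.
- The parents of $\mathbf B$ lie in $\mathbf B$.
- Each variable in $\mathbf F$ has a parent in $\mathbf F\cup\mathbf X$.

The law of $\mathbf Y_{\mathbf x}$ is identifiable exactly when that of $\mathbf D_{\mathbf x}$ is (Huang and Valtorta 2006).

**mSBD Operators.** Let $\mathbf X=(X_1,\dots,X_n)$, $\mathbf Y=(\mathbf Y_0,\dots,\mathbf Y_n)$ and $\mathbf Z=(\mathbf Z_1,\dots,\mathbf Z_n)$ be disjoint. The history before $X_k$ is $\mathbf C_k=(\mathbf X^{(k-1)},\mathbf Y^{(k-1)},\mathbf Z^{(k)})$. Given a function $g$, set $\mu^{n+1}=g(\mathbf Y)$ and

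$$\mu^k=\mathbb E[\mu^{k+1}\mid \mathbf C_k,X_k=x_k],\qquad \pi^k=\frac1{P(x_k\mid\mathbf C_k)},\qquad \omega_k=\prod_{i\le k}I_{x_i}(X_i)\pi^i .$$

For $g=I_{\mathbf y}$, the number $\mathbb E[\mu^1]$ is the *mSBD operator* $\mathcal M[\mathbf y\mid\mathbf x;\mathbf z]$.

Now order $\mathbf X$ topologically, and take $\mathbf Y_0=\mathbf Y\setminus De(\mathbf X)$ and $\mathbf Y_k=(\mathbf Y\cap De(X_k))\setminus De(\mathbf X^{\ge k+1})$. The sequence $\mathbf Z$ is *mSBD admissible* if, for each $k$:

- $\mathbf Z_k\cap De(\mathbf X^{\ge k})=\emptyset$; and
- $\mathbf C_k$ d-separates $X_k$ from $\mathbf Y^{\ge k}$ once the edges out of $X_k$ and into $\mathbf X^{\ge k+1}$ are deleted.

In that case $\mathbb E[\mu^1]=\mathbb E[g(\mathbf Y_{\mathbf x})]$.

**Semiparametric Theory.** The influence function (IF) $\phi(\mathbf V)$ of a smooth functional $\Psi$ at $P$ is its gradient, centered to have mean zero. The UIF is $\mathcal V=\Psi(P)+\phi$. An estimator is *asymptotically linear* with IF $\phi$ if $T_N-\psi=\frac1N\sum_i\phi(\mathbf V_{(i)})+o_P(N^{-1/2})$.

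We use two facts from Jung, Tian, and Bareinboim (2021, Lemmas 3 and A.11). Neither requires admissibility. First, the UIF of $\mathbb E[\mu^1]$ is

$$\mathcal V_{\mathcal M}=\mu^1+\sum_{k=1}^n\omega_k(\mu^{k+1}-\mu^k). \tag{2}$$

Second, replacing the *nuisances* $(\mu^k,\pi^k)$ by bounded functions $(\hat\mu^k,\hat\pi^k)$ changes the mean of Eq. (2) by

$$O\Big(\sum_k\|\hat\mu^k-\mu^k\|\,\|\hat\pi^k-\pi^k\|\Big). \tag{3}$$

**Sample Effects.** The *profile* of a unit is $S=(\mathbf B,(\mathbf Y_{\mathbf x})_{\mathbf x})$: its baseline and all of its potential outcomes. Further covariates can be included by adding them to $\mathbf Y$. A *contrast* is a function of the profile of the form

$$\tau=\sum_{\mathbf x}g_{\mathbf x}(\mathbf Y_{\mathbf x},\mathbf B).$$

This covers $P_{\mathbf x}(\mathbf y)$, average treatment effects, and effects weighted by baseline covariates.

For an asymptotically linear estimator, the limiting variances of $\sqrt N(T_N-\psi)$ and $\sqrt N(T_N-\psi_N)$ are $\mathrm{Var}(\phi)$ and $\mathrm{Var}(\phi-\tau)$. Wald intervals use the first. We call the estimator *conservative* if $\mathrm{Var}(\phi-\tau)\le\mathrm{Var}(\phi)$.

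For a distribution $\nu$ on the support of $S$, let $\Pr^\nu=\sum_s\nu(s)\Pr(\cdot\mid S=s)$, and let $P^\nu$ be the resulting law of $\mathbf V$. We consider two sampling schemes.

- *Random units.* The $N$ units are i.i.d. In this case $\nu$ denotes the law of $S$.
- *Fixed table.* Profiles $s_1,\dots,s_N$ in the support of $S$ are fixed, and $\mathbf V_{(i)}\sim\Pr(\cdot\mid S=s_i)$ independently. A sequence of tables is *regular* if its empirical laws $\nu_N$ converge to some $\nu$ with $P^\nu>0$.

## 3 Expressing Causal Effects through a Composition of mSBDs

DML-ID identifies each C-component of $G(\mathbf D)$ separately and multiplies the results. This uses independence between the mechanisms of different components, which conditioning on a profile can destroy. We therefore look for a formula that never splits $\mathbf D$. The following structure is the obstruction.

**Definition 1 (Tether).** A nonempty set $\mathbf K\subseteq\mathbf V\setminus\mathbf D$ is a *tether* for $(\mathbf X,\mathbf Y)$ if, in $G(\mathbf D\cup\mathbf K)$, every variable of $\mathbf K$ is an ancestor of $\mathbf D$ and lies in a C-component that meets $\mathbf F$.

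A tether resembles a hedge (Shpitser and Pearl 2006). However, its directed and bidirected paths may end in different C-components of $G(\mathbf D)$, so tethers also occur for identifiable effects.

Fix a topological order in which $\mathbf B$ comes first. Extend each $\mathbf x$ arbitrarily to an assignment of $\mathbf V\setminus\mathbf D$. Below, $\mathbf r_k$ is the value that this assignment gives to $\mathbf R_k$.

---

**Algorithm 1:** COMPOSE$(\mathbf x,\mathbf Y,G)$

**Output:** A map $\Psi_{\mathbf x}$ from positive laws on $\mathbf V$ to laws on $\mathbf D$; or FAIL.

1. Set $\mathbf A_0=An(\mathbf D)_G$ and $k=0$.
2. If $\mathbf A_k=\mathbf D$, **return** $\Psi_{\mathbf x}(P)=\mathcal M_{k-1}\circ\cdots\circ\mathcal M_0\,(P(\mathbf a_0))$.
3. Let $\mathbf R_k$ be the set of variables in $\mathbf A_k\setminus\mathbf D$ whose C-component in $G(\mathbf A_k)$ does not meet $\mathbf F$. If $\mathbf R_k=\emptyset$, **return** FAIL.
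4. Set $\mathbf A_{k+1}=An(\mathbf D)_{G(\mathbf A_k\setminus\mathbf R_k)}$. For a positive law $q$ on $\mathbf A_k$, with predecessors taken within $\mathbf A_k$, define
$$(\mathcal M_kq)(\mathbf a_{k+1})=\sum_{\mathbf a_k\setminus(\mathbf a_{k+1}\cup\mathbf r_k)}\ \prod_{V\in\mathbf A_k\setminus\mathbf R_k}q(v\mid pre(v)).$$
5. Increase $k$ by one and go to line 2.

---

Each $\mathcal M_k$ is an mSBD operator with treatments $\mathbf R_k$ and outcomes $\mathbf A_{k+1}$, evaluated at $q$. The individual steps are the usual fixing operations (Tian and Pearl 2003; Richardson et al. 2023). The restriction in line 3 is what gives the following invariance.

**Theorem 1 (Soundness and completeness of COMPOSE).** *Algo. 1 fails if and only if a tether exists. If it succeeds, then in every model and for every $\nu$ with $P^\nu>0$, $\Psi_{\mathbf x}(P^\nu)$ is the law of $\mathbf D_{\mathbf x}$ under $\Pr^\nu$.*

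The sets $\mathbf A_k,\mathbf R_k$ are found with $O(|\mathbf V|)$ graph traversals, hence in $O(|\mathbf V|^3)$ time.

Thm. 1 says that the formula remains correct when units are selected on their profiles, although $P^\nu$ need not be compatible with $G$. Work on sub-populations (Abouei et al. 2024) treats selection on factual variables. Here selection may depend on all potential outcomes jointly.

**Demonstration 1 (Algo. 1 for Examples 1–3).** *In Example 1, $\mathbf D=\mathbf F=\{Y\}$. We obtain $\mathbf R_0=\{R\}$, $\mathbf A_1=\{X,Y\}$ and $\mathbf R_1=\{X\}$. The output is $\mathcal M[x,y\mid r;w]/\mathcal M[x\mid r;w]$, the same expression as in DML-ID.*

*In Example 2, $\mathbf D=\mathbf F=\{R,Y\}$, and $\{X_1\}$ is a tether because $X_1\to R$ and $X_1\leftrightarrow Y$. In Example 3, $\mathbf D=\mathbf F=\{Z,Y\}$, and $\{X_2\}$ is a tether because $X_2\to Y$ and $X_2\leftrightarrow Z$.*

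## 4 Influence Functions for Sample Effects

Without a tether, a contrast has the identifying functional

$$\Psi(P)=\sum_{\mathbf x}\sum_{\mathbf d}g_{\mathbf x}(\mathbf y,\mathbf b)\,\Psi_{\mathbf x}(P)(\mathbf d).$$

Its UIF is an unbiased measurement of each unit's own effect.

**Theorem 2 (Unit-level unbiasedness).** *Suppose there is no tether, and fix a model, a contrast, and $\nu$ with $P^\nu>0$. Let $\phi$ and $\mathcal V$ be the IF and UIF of $\Psi$ at $P^\nu$. Then, under $\Pr^\nu$,*

$$\mathbb E[\mathcal V\mid S]=\tau,\qquad \mathrm{Var}(\phi-\tau)=\mathrm{Var}(\phi)-\mathrm{Var}(\tau). \tag{4}$$

With a tether, the unit-level effect can be uncorrelated with every function of the data.

**Theorem 3 (Reversal of Neyman's identity).** *Suppose a tether exists. Then there are a model with four-valued variables and uniform $P(\mathbf v)$, two regimes $\mathbf x,\mathbf x'$, and a $\{0,1\}$-valued function $g$ such that $\tau=g(\mathbf Y_{\mathbf x},\mathbf B)-g(\mathbf Y_{\mathbf x'},\mathbf B)$ satisfies*

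$$\mathbb E[\tau\mid\mathbf V]=0,\qquad\mathrm{Var}(\tau)=\tfrac12 .$$

*Consequently, with random units, every estimator satisfies, at every sample size,*

$$\mathbb E[(T_N-\psi_N)^2]=\mathbb E[(T_N-\psi)^2]+\mathrm{Var}(\tau)/N. \tag{5}$$

If $\mathbf B\subseteq\mathbf Y$, as in all three examples, this contrast is an ordinary risk difference for an event about $\mathbf Y$.

**Demonstration 2 (Thm. 2 for Example 1).** *For $\psi=P_x(y)$, the DML-ID estimator has limiting variance $\mathrm{Var}(\phi)-\psi(1-\psi)$ for the sample proportion of units with $Y_x=y$. This variance is identifiable, so the usual interval can be shortened.*

**Demonstration 3 (The expression matters).** *The graph $X\to M\to Y$ has no tether. Algo. 1 returns $P(y\mid x)$, whereas DML-ID uses $\sum_mP(m\mid x)P(y\mid m)$. Let $M=X\oplus U_1$ and $Y=M\oplus U_2$, with $X,U_1,U_2$ independent fair bits. For $\tau=Y_{x=1}-Y_{x=0}$, the second expression has IF zero, while $\mathrm{Var}(\tau)=1$. Only the first expression is conservative.*

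## 5 Double Machine Learning Estimators

Only the innermost operator in Algo. 1 is applied to the observed law. Write $\Psi=\Gamma\circ\theta$, where $\theta(P)$ lists the values of $\mathcal M_0$ over all $\mathbf x$ and $\mathbf a_1$. The map $\Gamma$ applies the remaining operators, computing conditionals as ratios of sums, and forms the contrast. It is smooth on positive arrays.

**Definition 2 (Composed DML estimator).** Suppose there is no tether.

1. Split the sample at random into two halves, and fit the nuisances of $\theta$ on each half.
2. Let $\hat\theta$ be the average over all units of the UIFs in Eq. (2), using for each unit the nuisances fitted on the other half.
3. Return $T_N=\Gamma(\hat\theta)$, or $0$ if this is undefined.

This is the cross-fitting construction of Chernozhukov et al. (2018) and Jung, Tian, and Bareinboim (2021), applied to the expression from Algo. 1. Let $\bar P_N$ be the average law of the observations: $P$ for random units, and $P^{\nu_N}$ for a fixed table. Nuisance errors are measured against the nuisances of $\bar P_N$.

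**Theorem 4 (Properties of the composed estimator).** *Consider random units or a regular sequence of fixed tables. Suppose that the fitted nuisances are bounded in probability.*

1. ***Double robustness.*** *If at least one member of each pair $(\hat\mu^k,\hat\pi^k)$ is consistent, then $T_N-\psi_N\to0$ in probability.*
2. ***Debiasedness and Neyman's identity.*** *If all fitted nuisances are consistent and each product in Eq. (3) is $o_P(N^{-1/2})$, then*
$$\sqrt N(T_N-\psi_N)\rightsquigarrow\mathrm{Normal}\big(0,\ \mathrm{Var}(\phi)-\mathrm{Var}(\tau)\big),$$
*with $\phi$ and both variances taken under $\Pr^\nu$. For random units, $T_N$ is asymptotically linear with IF $\phi$.*

Nuisances computed from empirical frequencies meet these conditions. Combining this with Section 4 gives our main result.

**Theorem 5 (Complete criterion).** *For $(G,\mathbf X,\mathbf Y)$, the following are equivalent. Statements (b)–(d) range over all finite domains and all contrasts.*

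- *(a) There is no tether.*
- *(b) Some smooth identifying functional has a UIF with $\mathbb E[\mathcal V\mid S]=\tau$ in every model.*
- *(c) Some estimator is asymptotically linear and conservative in every model.*
- *(d) Some estimator satisfies $T_N-\psi_N\to0$ in probability, in every model and along every regular sequence of fixed tables.*

## 6 Coverage Studies

We now compute how much coverage can be lost when a tether is present. Units are random throughout this section.

### 6.1 Sequential Adjustment

For a single regime, the UIF in Eq. (2) is unbiased given that regime's potential outcome. This is a classical property of augmented weighting (Robins, Rotnitzky, and Zhao 1994). Once two regimes diverge, however, a later treatment in one regime may be informative about the outcome in the other. This is the gap between weak and strong ignorability (Imbens 2000). Its cost has an exact bound.

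**Theorem 6 (Sharp variance inflation for mSBD adjustment).** *Let $\mathbf Z$ be mSBD admissible, and let $\tau=g(\mathbf Y_{\mathbf x})-g'(\mathbf Y_{\mathbf x'})$ with $\mathbf x\ne\mathbf x'$. Let $\mathcal V$ be the difference of the corresponding UIFs in Eq. (2). Then, in every model,*

$$\mathrm{Var}(\mathcal V-\tau)\le\tfrac43\,\mathrm{Var}(\mathcal V). \tag{6}$$

*No smaller constant works, even for $\tau=Y_{\mathbf x}-Y_{\mathbf x'}$ in Example 3.*

The constant does not depend on the number of stages, the domain sizes or the propensity scores. When $\mathrm{Var}(\mathcal V)>0$, a nominal 95% Wald interval covers $\psi_N$ with limiting probability at least $2\Phi(1.96\sqrt3/2)-1\approx0.910$, where $\Phi$ is the standard normal distribution function. Widening it by the factor $2/\sqrt3\approx1.155$ always restores nominal coverage, and no smaller factor does.

### 6.2 General Identifiable Effects

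No such constant exists for DML-ID, even with a single regime.

**Proposition 1 (Vanishing coverage).** *In Example 2 with binary variables, let $\phi$ be the DML-ID influence function for $P_{0,0}(Y=1)$, and let $\tau=Y_{0,0}$. There are models with $\mathrm{Var}(\phi)>0$ in which $\mathrm{Var}(\phi-\tau)/\mathrm{Var}(\phi)$ is arbitrarily large. The limiting coverage of the Wald interval for $\psi_N$ can therefore be arbitrarily small.*

A valid but wider interval is available for every identifiable effect. Indeed, $\mathrm{sd}(\phi-\tau)\le\mathrm{sd}(\phi)+\sum_{\mathbf x}\mathrm{sd}(g_{\mathbf x}(\mathbf Y_{\mathbf x},\mathbf B))$, and the right side is identifiable.

## 7 Conclusion

Identifying a population effect does not by itself justify conclusions about the observed units. The additional requirement is the absence of a tether (Thm. 5). Under it, the effect is a composition of mSBD operators whose DML estimator satisfies Neyman's identity (Thm. 4). With a tether, the identity can be reversed for all estimators (Thm. 3), although two-regime sequential adjustment loses at most a factor $4/3$ (Thm. 6).

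Our results assume finite domains, and the criterion is complete for the family of all contrasts. A narrower family may satisfy the identity despite a tether, as single-regime effects do in Example 3. We leave open the exact criteria for single regimes and for contrasts that ignore the baseline.

## A Proofs

### Proof for Theorem 1

**Failure is equivalent to a tether.** Every variable in $\mathbf A_k$ is an ancestor of $\mathbf D$ in $G(\mathbf A_k)$. So if the algorithm fails at round $k$, then $\mathbf A_k\setminus\mathbf D$ is a tether.

Conversely, let $\mathbf K$ be a tether. Then $\mathbf K\subseteq\mathbf A_0$. If $\mathbf K\subseteq\mathbf A_k$, its bidirected paths to $\mathbf F$ give $\mathbf K\cap\mathbf R_k=\emptyset$. Its directed paths to $\mathbf D$ then give $\mathbf K\subseteq\mathbf A_{k+1}$. Thus $\mathbf A_k$ never equals $\mathbf D$. The sets shrink strictly, so the algorithm fails.

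**Soundness.** By induction on line 4, every parent of $\mathbf A_k$ outside $\mathbf A_k$ lies in $\mathbf R_0\cup\dots\cup\mathbf R_{k-1}$. Let $q_k$ be the law under $\Pr^\nu$ of $\mathbf A_k$ in the submodel $do(\mathbf r_0,\dots,\mathbf r_{k-1})$. Then $q_0=P^\nu(\mathbf a_0)>0$. The outside parents of $\mathbf D$ are treatments, so the last $q_k$ is the law of $\mathbf D_{\mathbf x}$. Since $\mathcal M_k$ preserves positivity, it suffices to show that $q_k>0$ implies $q_{k+1}=\mathcal M_kq_k$.

Let $\mathbf H$ be the union of the C-components of $G(\mathbf A_k)$ that meet $\mathbf F$, and let $\mathbf E=\mathbf A_k\setminus\mathbf H$. Then $\mathbf E=\mathbf R_k\cup(\mathbf E\cap\mathbf B)$. The exogenous parents $\mathbf U_{\mathbf H}$ and $\mathbf U_{\mathbf E}$ are disjoint, hence independent under $\Pr$.

The interventions do not change $\mathbf B$. Also, $\mathbf F\subseteq\mathbf H$ has its parents in $\mathbf F\cup\mathbf B\cup\mathbf X$. Hence $S$ is a function of $(\mathbf B,\mathbf U_{\mathbf H})$, and the density of $\Pr^\nu$ with respect to $\Pr$ has the form $w(\mathbf B,\mathbf U_{\mathbf H})$.

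Take a value $\mathbf c$ of an initial segment of $\mathbf A_k$ that contains $\mathbf B$. In the submodel, the segment equals $\mathbf c$ exactly when all of its structural equations hold at $\mathbf c$. Let $\mathcal E(\mathbf c)$ and $\mathcal H(\mathbf c)$ be the events that its equations in $\mathbf E$ and in $\mathbf H$ hold. They depend only on $\mathbf U_{\mathbf E}$ and $\mathbf U_{\mathbf H}$, respectively, so

$$q_k(\mathbf c)=\Pr(\mathcal E(\mathbf c))\;\mathbb E\big[w(\mathbf b,\mathbf U_{\mathbf H})\mathbb 1_{\mathcal H(\mathbf c)}\big].$$

Appending a variable of $\mathbf R_k$ to the segment changes only the first factor. No other variable after $\mathbf B$ changes that factor. Telescoping gives

$$\prod_{R\in\mathbf R_k}q_k(r\mid pre(r))=\frac{\Pr(\mathcal E(\mathbf a_k))}{\Pr(\mathcal E(\mathbf b))}.$$

Dividing $q_k(\mathbf a_k)$ by this product yields

$$\prod_{V\in\mathbf A_k\setminus\mathbf R_k}q_k(v\mid pre(v))=\mathbb E\big[w(\mathbf b,\mathbf U_{\mathbf H})\mathbb 1_{\mathcal E(\mathbf b)\cap\mathcal H(\mathbf a_k)}\big].$$

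The event on the right says that the equations of all variables in $\mathbf A_k\setminus\mathbf R_k$ hold at $\mathbf a_k$. Equivalently, these variables take the values $\mathbf a_k\setminus\mathbf r_k$ after the further intervention $do(\mathbf r_k)$. On this event $\mathbf B=\mathbf b$, so the right side is its probability under $\Pr^\nu$. Summing as in line 4 gives $q_{k+1}=\mathcal M_kq_k$. □

### Proof for Theorem 2

All expectations are under $\Pr^\nu$. Take any $h(S)$ with mean zero, and let $\nu_t=(1+th)\nu$. For small $t$, this is a distribution, and

$$P^{\nu_t}(\mathbf v)=P^\nu(\mathbf v)\big(1+t\,\mathbb E[h(S)\mid\mathbf v]\big)>0.$$

Thm. 1 gives $\Psi(P^{\nu_t})=\mathbb E[\tau]+t\,\mathbb E[\tau h(S)]$. Differentiating at $t=0$ yields $\mathbb E[\phi\,h(S)]=\mathbb E[\tau h(S)]$.

Since $h$ is arbitrary and $\mathbb E[\phi]=0$, we obtain $\mathbb E[\phi\mid S]=\tau-\mathbb E[\tau]$. This is the first identity in Eq. (4). It implies $\mathrm{Cov}(\phi,\tau)=\mathrm{Var}(\tau)$, which gives the second. □

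### Proof for Theorem 3

We adapt the parity models used for hedges (Shpitser and Pearl 2006). Here the parity is carried by the *difference* between two counterfactual worlds, so that the observed law stays uniform. Arithmetic on bits is modulo 2.

**Confounders.** Let $\mathbf K$ be a tether. In each C-component of $G(\mathbf D\cup\mathbf K)$ that meets $\mathbf K$, choose a bidirected spanning tree. Put an independent fair *edge bit* on each tree edge. Let $e_V$ be the sum of the edge bits at $V$, with $e_V=0$ outside the trees. Let $\mathbf B'$ be the part of $\mathbf B$ in the trees. Each edge bit is counted twice, so

$$\sigma:=\sum_{V\in\mathbf K}e_V=\sum_{V\in\mathbf F\cup\mathbf B'}e_V. \tag{A.1}$$

On each tree, $(e_V)$ is uniform on the vectors with sum zero. Each tree has a vertex in $\mathbf F$. Hence the bits $e_V$ for $V\in\mathbf K\cup\mathbf B'$ are independent and fair. In particular, $\sigma$ is fair.

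**Directed paths.** Let $\mathbf K_0$ be the set of variables in $\mathbf K$ with a child in $\mathbf D$. Then $\mathbf K_0\subseteq\mathbf X$, and those children lie in $\mathbf F$. Choose:

- a child $c(V)\in\mathbf K$ for each $V\in\mathbf K\setminus\mathbf K_0$;
- a child $c(V)\in\mathbf F$ for each $V\in\mathbf K_0\cup(\mathbf F\setminus\mathbf Y)$;
- a parent $p(V)\in\mathbf F\cup\mathbf X$ for each $V\in\mathbf F$.

These choices exist by the definitions of a tether, $\mathbf D$ and $\mathbf F$. By acyclicity, iterating $c$ leads from $\mathbf K$ to $\mathbf K_0$, and from $\mathbf F$ to $\mathbf Y\cap\mathbf F$. Iterating $p$ leads from $V\in\mathbf F$ to a treatment, which we call $X(V)$.

**Mechanisms.** Every variable is a pair of bits $V=(t_V,m_V)$. Give it private fair bits $\alpha_V,\beta_V$. For each $R\in\mathbf K_0$, give $c(R)$ a further private fair bit $\zeta_R$. Set $t_V=\alpha_V+t_{p(V)}$ for $V\in\mathbf F$, and $t_V=\alpha_V$ otherwise. Set

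$$m_V=\begin{cases}
e_V+\sum_{W:\,c(W)=V}m_W, & V\in\mathbf K,\\[2pt]
e_V, & V\in\mathbf B',\\[2pt]
\beta_V+e_Vt_V+\sum_{W\in\mathbf F\setminus\mathbf Y:\,c(W)=V}m_W+\sum_{R\in\mathbf K_0:\,c(R)=V}\zeta_Rm_R, & V\in\mathbf F,\\[2pt]
\beta_V, & \text{otherwise.}
\end{cases}$$

These mechanisms use only edges of $G$.

**The observed law.** The vector $(m_V)_{V\in\mathbf K\cup\mathbf B'}$ is an invertible triangular function of $(e_V)_{V\in\mathbf K\cup\mathbf B'}$, so it is uniform. Every other observed bit contains its own fresh additive bit $\alpha_V$ or $\beta_V$. These remaining bits are therefore uniform and independent of the edge bits and $\zeta$ jointly. Thus $\mathbf V$ is uniform, and $\zeta$ is independent of the pair formed by $\mathbf V$ and the edge bits. Summing along $c$ also gives, in the factual world, $\sum_{R\in\mathbf K_0}m_R=\sigma$.

**The contrast.** Fix $Y^*\in\mathbf Y\cap\mathbf F$, and define

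$$g(\mathbf y,\mathbf b)=\sum_{V\in\mathbf Y\cap\mathbf F}m_V+t_{Y^*}\sum_{V\in\mathbf B'}m_V .$$

In the factual world and under any intervention on $\mathbf X$, summing along $c$ gives

$$g=\sum_{V\in\mathbf F}(\beta_V+e_Vt_V)+t_{Y^*}\sum_{V\in\mathbf B'}e_V+\sum_{R\in\mathbf K_0}\zeta_Rm_R. \tag{A.2}$$

Let $\mathbf x$ set every treatment to $(0,0)$, and let $\mathbf x'$ set every treatment to $(1,0)$. The last sum in Eq. (A.2) vanishes in both worlds, and each $t_V$ with $V\in\mathbf F$ differs between them. By Eq. (A.1), the two values of $g$ differ exactly when $\sigma=1$. As real numbers, then,

$$\tau=\sigma\,\big(2g(\mathbf Y_{\mathbf x},\mathbf B)-1\big),\qquad\mathbb E[\tau^2]=\tfrac12.$$

Next compare $do(\mathbf x)$ with the factual world. For $V\in\mathbf F$, the bit $t_V$ changes by the factual value of $t_{X(V)}$. Hence, with factual values on the right,

$$g(\mathbf Y_{\mathbf x},\mathbf B)=g(\mathbf Y,\mathbf B)+\sum_{V\in\mathbf F}e_Vt_{X(V)}+t_{X(Y^*)}\sum_{V\in\mathbf B'}e_V+\sum_{R\in\mathbf K_0}\zeta_Rm_R .$$

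Condition on $\mathbf V$ and the edge bits. Only the last sum remains random. If $\sigma=1$, some $m_R$ equals 1, so this sum is a fair bit and $\tau$ is a fair sign. If $\sigma=0$, then $\tau=0$. Thus $\mathbb E[\tau\mid\mathbf V]=0$.

It follows that $\psi=0$, that $\psi_N$ has mean zero given the data, and that $\mathbb E[\psi_N^2]=\mathrm{Var}(\tau)/N$. Expanding the square conditionally on the data and on any auxiliary randomness of the estimator gives Eq. (5). □

### Proof for Theorem 4

Let $\hat P_N$ be the empirical law, and let $\hat P_{N,j}$ be that of half $j$. By Chebyshev's inequality, applied to the observations and to the random split, each is within $O_P(N^{-1/2})$ of $\bar P_N$. Also, $\bar P_N\to P^\nu>0$.

Let $\mathcal V_\theta$ be the vector of UIFs of $\theta$ at $P^\nu$, and let $\hat{\mathcal V}_j$ be the fitted version used on half $j$. Writing $Qf=\mathbb E_Q[f]$,

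$$\hat P_{N,j}\hat{\mathcal V}_j-\theta(\bar P_N)=(\hat P_{N,j}-\bar P_N)\mathcal V_\theta+(\hat P_{N,j}-\bar P_N)(\hat{\mathcal V}_j-\mathcal V_\theta)+\big(\bar P_N\hat{\mathcal V}_j-\theta(\bar P_N)\big).$$

The domain is finite, so the first two terms are $O_P(N^{-1/2})$. The second is $o_P(N^{-1/2})$ when all nuisances are consistent. The third is bounded by Eq. (3).

By Thm. 1, $\Psi(\bar P_N)$ equals $\psi$ for random units, and equals $\psi_N$ for a fixed table once $\bar P_N>0$.

Under the conditions of part 1, $\hat\theta-\theta(\bar P_N)\to0$ in probability. Continuity of $\Gamma$ proves the claim, together with $\psi_N\to\psi$ in the case of random units.

Under the conditions of part 2, combine the two halves and expand $\Gamma$. The chain rule gives

$$T_N-\Psi(\bar P_N)=(\hat P_N-\bar P_N)\phi+o_P(N^{-1/2}).$$

For random units this is asymptotic linearity, and the central limit theorem gives the limiting variance $\mathrm{Var}(\phi-\tau)$ for $\sqrt N(T_N-\psi_N)$. For fixed tables, the leading term is an average of independent, centered, bounded variables. Lindeberg's theorem gives a normal limit, possibly degenerate, with variance $\sum_s\nu(s)\mathrm{Var}(\phi\mid S=s)$. By Thm. 2, both variances equal $\mathrm{Var}(\phi)-\mathrm{Var}(\tau)$. □

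### Proof for Theorem 5

Thms. 2 and 4, with nuisances computed from empirical frequencies, show that (a) implies (b), (c) and (d).

Suppose a tether exists, and take the model and contrast of Thm. 3. Every function $f$ satisfies $\mathbb E[f(\mathbf V)\tau]=0$. Statement (b) would give $\mathbb E[\mathcal V\tau]=\frac12$, so it fails. Every IF has $\mathrm{Var}(\phi-\tau)=\mathrm{Var}(\phi)+\frac12$, so (c) fails.

For (d), let $\nu_\pm(s)=\Pr(S=s)(1\pm\tau(s)/2)$. Then $P^{\nu_+}=P^{\nu_-}=P$, while the means of $\tau$ are $\pm\frac14$. Draw $s_1,s_2,\dots$ i.i.d. from $\nu_\pm$. Almost surely, the resulting tables are regular and $\psi_N\to\pm\frac14$.

By dominated convergence, an estimator satisfying (d) would converge in probability to $\frac14$ in one case and to $-\frac14$ in the other. But in both cases the data are i.i.d. from $P$, a contradiction. □

### Proof for Theorem 6

**Lemma A.1 (Joint ignorability until regimes diverge).** *Let $\mathbf Z$ be mSBD admissible. Given any value of $\mathbf C_k$ with $\mathbf X^{(k-1)}=\mathbf x^{(k-1)}$, the treatment $X_k$ is independent of the whole family of $\mathbf Y_{\tilde{\mathbf x}}$ with $\tilde{\mathbf x}^{(k-1)}=\mathbf x^{(k-1)}$.*

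*Proof.* We use a twin network with several worlds (Balke and Pearl 1994). Its shared part contains the exogenous variables, the non-descendants of $\mathbf X^{\ge k}$, and the factual $X_k$. This part includes $\mathbf C_k$ and the parents of $X_k$. For each value of $\mathbf X^{\ge k}$, add a copy of $De(\mathbf X^{\ge k})\setminus\mathbf X^{\ge k}$ in which these treatments are replaced by constants.

The shared part together with any one copy is an ancestral set. Its latent projection is a subgraph of the graph in the admissibility condition. Hence $\mathbf C_k$ d-separates $X_k$ from each copy of $\mathbf Y^{\ge k}$ in the full network, and therefore from their union.

The remaining outcomes belong to $\mathbf C_k$. Finally, on the event $\mathbf X^{(k-1)}=\mathbf x^{(k-1)}$, setting the earlier treatments to $\mathbf x^{(k-1)}$ changes no outcome. □

**Step 1: one regime.** Put $O=g(\mathbf Y_{\mathbf x})$. Primes denote the corresponding objects for $(g',\mathbf x')$, so $\tau=O-O'$. By Lemma A.1 and backward induction, $\mu^k=\mathbb E[O\mid\mathbf C_k]$ on $\{\omega_{k-1}>0\}$. Since $\omega_ng(\mathbf Y)=\omega_nO$, summation by parts turns Eq. (2) into

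$$\mathcal V_{\mathcal M}=O+\sum_{k=1}^n(\omega_k-\omega_{k-1})(O-\mu^k). \tag{A.3}$$

Lemma A.1 also gives $\mathbb E[\omega_k-\omega_{k-1}\mid\mathbf C_k,O]=0$.

**Step 2: reduction to the first disagreement.** Let $j$ be the first index with $x_j\neq x_j'$, and let $\omega=\omega_{j-1}=\omega'_{j-1}$. For $k<j$, Lemma A.1 gives $\mathbb E[\omega_k-\omega_{k-1}\mid\mathbf C_k,O,O']=0$. In particular, $\mathbb E[\omega\mid\tau]=1$.

On $\{\omega>0\}$, define

$$a=O-\mu^j,\qquad b=O'-\mu'^j,\qquad \xi=\sum_{k\ge j}\frac{\omega_k}{\omega}(\mu^{k+1}-\mu^k),$$

and define $\xi'$ likewise. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the $L_2$ inner product and norm conditional on $\mathbf C_j$. The argument of Step 1, started at stage $j$, gives $\mathbb E[\xi\mid\mathbf C_j,O]=a$ and $\mathbb E[\xi'\mid\mathbf C_j,O']=b$. So $a,b,\xi,\xi'$ have conditional mean zero, and

$$\langle\xi,a\rangle=\|a\|^2,\qquad\langle\xi',b\rangle=\|b\|^2. \tag{A.4}$$

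By Eq. (A.3),

$$\mathcal V-\tau=\sum_{k<j}(\omega_k-\omega_{k-1})(\tau-\mu^k+\mu'^k)+\omega\{\xi-\xi'-(a-b)\}.$$

The first sum has mean zero given $\tau$. Since $\tau-(a-b)$ is a function of $\mathbf C_j$,

$$\mathrm{Cov}(\mathcal V-\tau,\tau)=\mathbb E\big[\omega\{\langle\xi-\xi',a-b\rangle-\|a-b\|^2\}\big].$$

Moreover, $\mathrm{Var}(\tau)=\mathbb E[\omega(\tau-\psi)^2]\ge\mathbb E[\omega\|a-b\|^2]$. With $\Delta=\|a-b\|^2-2\langle\xi-\xi',a-b\rangle$, these give

$$\mathrm{Var}(\mathcal V-\tau)-\mathrm{Var}(\mathcal V)=-\mathrm{Var}(\tau)-2\,\mathrm{Cov}(\mathcal V-\tau,\tau)\le\mathbb E[\omega\Delta]. \tag{A.5}$$

Next, $\mathcal V-\omega(\xi-\xi')$ is a function of $\mathbf C_j$. We also have $\xi\xi'=0$ and $\omega^2\ge\omega$. Therefore

$$\mathrm{Var}(\mathcal V)\ge\mathbb E[\omega^2\|\xi-\xi'\|^2]\ge\mathbb E\big[\omega(\|\xi\|^2+\|\xi'\|^2)\big]. \tag{A.6}$$

**Step 3: a sum of squares.** By Eq. (A.4),

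$$\Delta=2\langle\xi,b\rangle+2\langle\xi',a\rangle-\|a+b\|^2.$$

Let $J=I_{x_j}(X_j)$, $p=P(x_j\mid\mathbf C_j)\in(0,1)$ and $q=1-p$. Then $\xi=J\xi$ and $\xi'=(1-J)\xi'$. By Lemma A.1, $J$ is conditionally independent of $(a,b)$. Using Eq. (A.4) again,

$$\Big\|\xi-J\Big(3b+\frac{2-3p}{p}a\Big)\Big\|^2=\|\xi\|^2-6\langle\xi,b\rangle+(9p-6)\|a\|^2+9p\|b\|^2+6(2-3p)\langle a,b\rangle .$$

The same identity holds with $(\xi,J,p,a,b)$ replaced by $(\xi',1-J,q,b,a)$. Adding the two and using $p+q=1$ gives

$$0\le\|\xi\|^2+\|\xi'\|^2-6\langle\xi,b\rangle-6\langle\xi',a\rangle+3\|a+b\|^2=\|\xi\|^2+\|\xi'\|^2-3\Delta.$$

Together with Eqs. (A.5) and (A.6), this proves Eq. (6).

**Step 4: sharpness.** In Example 3, the sequence $(\emptyset,\{Z\})$ is admissible. Fix $\varepsilon\in(0,\frac12)$. Take independent variables $X_1\sim\mathrm{Bernoulli}(2/3)$, $U\sim\mathrm{Bernoulli}(\varepsilon)$ and a fair sign $\eta$. Define

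$$(Z,X_2,Y)=\begin{cases}(U,\ 1,\ \eta Z), & X_1=0,\\ (0,\ U,\ 2\varepsilon\eta), & X_1=1.\end{cases}$$

Here $U$ is shared only by $Z$ and $X_2$. For $\mathbf x=(0,1)$ and $\mathbf x'=(1,1)$, all regressions vanish, and

$$\tau=\eta(U-2\varepsilon),\qquad\mathcal V=3\eta U\,(1-2X_1).$$

Hence $\mathrm{Var}(\mathcal V)=9\varepsilon$, $\mathrm{Var}(\tau)=\varepsilon$ and $\mathrm{Cov}(\mathcal V,\tau)=-\varepsilon(1-2\varepsilon)$. It follows that

$$\frac{\mathrm{Var}(\mathcal V-\tau)}{\mathrm{Var}(\mathcal V)}=\frac43-\frac{4\varepsilon}9 .$$

To make $P$ positive, let each of $Z,X_2,Y$ independently ignore its mechanism with probability $\delta$ and take a uniform value. The domain of $Y$ is $\{0,\pm2\varepsilon,\pm1\}$. The regressions still vanish by symmetry.

The probability of $X_2=1$ given $(X_1,Z)$ is $1-\delta/2$ when $X_1=0$, and $(1-\delta)\varepsilon+\delta/2$ when $X_1=1$. So the weights stay bounded, and both variances converge to the values above as $\delta\to0$. Letting $\varepsilon\to0$ completes the proof. □

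### Proof for Proposition 1

Fix $\delta\in(0,\frac12]$ and use only private noise. Let $Z$ and $X_2$ be fair bits that ignore their parents. Let $Y$ depend only on $R$, with $P(Y=1\mid R=r)=\lambda_r$. Choose

$$P(X_1=0)=\delta,\quad P(R=1\mid X_1=0)=\delta,\quad P(R=1\mid X_1=1)=\tfrac12,\quad\lambda_1=\delta^2,\quad\lambda_0=\delta^4 .$$

Then $P>0$ and $\psi=\delta^3+(1-\delta)\delta^4$. Hence $\mathrm{Var}(\tau)=\psi(1-\psi)\ge\delta^3/2$.

DML-ID uses the expression $\sum_r\mathcal M[y\mid x_2,r;x_1,z]\,\mathcal M[r\mid x_1;\emptyset]$ (Jung, Tian, and Bareinboim 2021, Demonstrations 2 and 4). By Eq. (2) and the product rule, its IF in this model is

$$\phi=2I_0(X_2)\frac{P(R\mid X_1=0)}{P(R\mid X_1)}(Y-\lambda_R)+\frac{I_0(X_1)}{\delta}(\lambda_R-\psi).$$

The two terms are uncorrelated. Since $\sum_{x_1}P(x_1)/P(r\mid x_1)\le3$ for both values of $r$,

$$0<\mathrm{Var}(\phi)\le6\sum_rP(r\mid X_1=0)^2\lambda_r+(1-\delta)(\lambda_1-\lambda_0)^2\le13\delta^4 .$$

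By the triangle inequality, $\mathrm{sd}(\phi-\tau)/\mathrm{sd}(\phi)\ge(26\delta)^{-1/2}-1$, which diverges as $\delta\to0$. □
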